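# The Width Lost in Updating Generalized Hypertree Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized hypertree decomposition (GHD) of low width makes a constraint satisfaction problem tractable, but it must be revised when the constraint scopes change. Gottlob, Lanzinger, Longo, and Okulmus proved, for five classes of elementary modifications, that no polynomial-time algorithm preserves the width whenever this is possible, unless P = NP. We study how much width has to be given up. After $t$ modifications of size two, such as insertions of binary constraints, a naive repair turns a GHD of width $k$ into one of width at most $k+t$. For each of the five classes and all fixed $t\ge1$ and $k\ge2t$, we prove that it is NP-hard to tell whether the new optimal width is $k$ or $k+t$, even though an optimal old GHD is given. For four of the classes, if modifications may be large, the gap survives arbitrary preprocessing with output of polynomial size, unless NP ⊆ P/poly. Finally, for fixed $k$ and any fixed number of modifications of bounded size, we give a polynomial-time algorithm that either finds a new GHD of width at most $5k/2$ or detects that the width has increased.

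## 1 Introduction

The difficulty of a constraint satisfaction problem (CSP) depends strongly on its *hypergraph*, whose vertices are the variables and whose edges are the constraint scopes. Acyclic instances are solvable in polynomial time [13]. The same holds for instances that come with a *generalized hypertree decomposition* (GHD) of bounded width [9]. The least width of a GHD of a hypergraph $H$ is denoted by $\mathit{ghw}(H)$. The width appears in the exponent of the solving time, so even an additive loss matters.

Deciding $\mathit{ghw}(H)\le k$ is NP-complete for every fixed $k\ge2$ [8, 10]. For fixed $k$ and unrestricted hypergraphs with $\mathit{ghw}(H)\le k$, the best polynomial-time guarantee we know of is width $3k+1$, obtained through hypertree width [1, 9]. Strong inapproximability results are known for hypertree widths (see [11]) and for treewidth [4]. These concern instances of unbounded width, for which no decomposition of a neighboring instance is supplied.

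Suppose now that a user has paid for an optimal GHD and then edits the model slightly. Gottlob, Lanzinger, Longo, and Okulmus [7] formalized this situation with six classes of elementary modifications. For five of them, their main theorem states that, unless P = NP, no polynomial-time algorithm finds a GHD of the modified hypergraph within the old width whenever one exists.

That theorem leaves several questions open. Its proof concerns width 2 and a loss of one unit. For the three classes that add a variable, a constraint, or an equality, it uses linearly many successive updates, which does not establish NP-hardness of the decision problem. Such chains are a standard argument in reoptimization [3]; see [2] for related results on treewidth. For constraint deletion, the proof removes an edge containing all but one vertex. One could therefore still hope to handle tiny edits exactly, to absorb several edits with little loss, or to profit from storing more than a single GHD.

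We show that each of these hopes fails in general. Our contributions are the following.

- We prove that the naive repair, which loses one unit of width per modification of size two, is optimal for $t$ such modifications whenever $k\ge2t$, unless P = NP. For each of the five classes, it is NP-hard to distinguish new width $k$ from new width $k+t$ (Theorem 3.4).
- We classify single updates by width and size. For each of the five classes and every fixed $k\ge2$, the decision problem is NP-complete under many-one reductions already at size two. Width one and size one are tractable (Corollary 3.5).
- We show that, for $k\ge2t$, four of the classes retain the full gap after arbitrary preprocessing with output of polynomial size, unless NP ⊆ P/poly. Here the modifications may be large. For the fifth class, such preprocessing solves the problem (Theorem 3.6).
- We show that the loss does not grow indefinitely. For fixed $k$ and any fixed number of modifications of bounded size, the old GHD lets us reach width $\lfloor5k/2\rfloor$ in polynomial time whenever width $k$ is still possible (Theorem 4.1). This improves on the $3k+1$ guaranteed by recomputation.

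Our reduction takes its overall architecture from [8, 10]. There, too, a path of bags runs between two anchors, a set present in all these bags restricts their covers, and pairs of left and right vertices encode a clock and a truth assignment. We make this architecture withstand $t-1$ additional edges in every cover, and we plant an easy optimal decomposition that a very small update destroys. The preprocessing bound uses the formula of all possible clauses, a device from knowledge compilation [5, 12]. The algorithm combines balanced separation of edge covers, as in [1], with the marking of tree nodes familiar from protrusion decompositions [6].

Section 2 fixes terminology. Section 3 defines the update problem and states the lower bounds. Section 4 presents the algorithm, and Section 5 discusses open questions. The reductions are given in full in Appendix A.

## 2 Preliminaries

### 2.1 Hypergraphs

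We write $[n]=\{1,\dots,n\}$. A *hypergraph* $H$ has a finite vertex set $V(H)$ and a set $E(H)$ of non-empty edges whose union is $V(H)$. Two vertices are *adjacent* if some edge contains both. Cliques and connected vertex sets refer to this adjacency. For $U\subseteq V(H)$, the hypergraph $H-U$ has as edges the non-empty sets $e\setminus U$ with $e\in E(H)$. For $\lambda\subseteq E(H)$, let $B(\lambda)=\bigcup_{e\in\lambda}e$.

### 2.2 Generalized Hypertree Decompositions

A *tree decomposition* of $H$ is a tree $T$ with a *bag* $B_u\subseteq V(H)$ at each node $u$, such that every edge is contained in a bag and the nodes containing any given vertex form a subtree. The latter requirement is the *connectedness condition*. A *GHD* also has a *cover* $\lambda_u\subseteq E(H)$ with $B_u\subseteq B(\lambda_u)$ at each node. Its *width* is $\max_u|\lambda_u|$.

We use the following standard facts.

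- **(F1)** Every clique is contained in a bag.
- **(F2)** The nodes whose bags meet a given connected vertex set form a subtree.
- **(F3)** A GHD of $H$ restricts to a GHD of $H-U$ of no larger width.
- **(F4)** Every non-empty hypergraph $H$ has an optimal GHD with at most $|V(H)|$ nodes.

## 3 Updating with a Bounded Loss of Width

We first measure modifications and bound the loss of the obvious repair. We then show when this bound is optimal.

### 3.1 The Size and Cost of a Modification

The following classes are those of [7]. We attach a size to each modification.

**Definition 3.1.** The five classes of *modifications* are as follows.

- **AddVar** inserts a new vertex into the edges of a non-empty set $E'$. Its size is $|E'|$.
- **AddConstr** inserts a new edge $f$. Its size is $|f|$.
- **AddEq** merges a non-empty set $U$ of vertices into one new vertex. Its size is $|U|$.
- **DelEq** splits a vertex $w$ into a set $U$ of new vertices. Each edge containing $w$ receives one member of $U$ in its place, and every member is used. Its size is $|U|$.
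- **DelConstr** removes an edge $e$, together with the vertices that become isolated. Its size is $|e|$.

The sixth class of [7], DelVar, removes a vertex. By (F3) it never increases the width.

**Definition 3.2.** A modification of size $s$ has *cost* $\min(1,s-1)$ if it belongs to one of the three Add classes, and cost $s-1$ if it belongs to DelEq or DelConstr. A *batch* $\delta$ is a sequence of modifications. Its cost is the sum of their costs, and $\delta(H)$ is the result of applying them to $H$ in order.

**Proposition 3.3 (naive repair).** *From a GHD of $H$ of width $k\ge1$ and a batch $\delta$ of cost $t$, one can compute in polynomial time a GHD of $\delta(H)$ of width at most $k+t$.*

*Proof.* It suffices to treat one modification. We remove vanished vertices from the bags and replace the edges in the covers by their modified versions.

For AddVar and AddEq, put the new vertex into every bag and one edge containing it into every cover. For AddConstr, add the vertices of $f$ to every bag and $f$ to every cover. For DelEq, put $U$ into every bag that contained $w$. Its cover already reaches one vertex of $U$, so $|U|-1$ further edges suffice. For DelConstr, replace $e$ in each cover by one edge per surviving vertex of $e$.

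It remains to consider the Add classes at size one. Here AddEq is a renaming. For AddVar and AddConstr, it suffices to attach one leaf whose bag is the changed or inserted edge. ∎

### 3.2 The Complexity of Beating the Naive Repair

For constants $w\ge k\ge1$ we consider the following problem.

> **UpdateGHD$(k,w)$**
>
> *Instance:* a hypergraph $H$ with $\mathit{ghw}(H)=k$, a GHD of $H$ of width $k$, and a batch $\delta$.
>
> *Output:* a GHD of $\delta(H)$ of width at most $w$, or a correct report that $\mathit{ghw}(\delta(H))>k$.

For $w=k$ and a single modification, this is the problem of [7] restricted to width $k$. Our main theorem concerns all $w<k+t$.

**Theorem 3.4.** *Fix $t\ge1$, $k\ge2t$, and one of the five classes $\Delta$. From a 3-CNF formula $\varphi$ one can compute in polynomial time a hypergraph $H$ with $\mathit{ghw}(H)=k$, a GHD of $H$ of width $k$, and a batch $\delta$ of $t$ modifications from $\Delta$, each of size two, such that*

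$$
\mathit{ghw}(\delta(H))=\begin{cases}k&\text{if $\varphi$ is satisfiable,}\\ k+t&\text{otherwise.}\end{cases}
$$

*For DelEq and DelConstr, the same holds with a single modification of size $t+1$.*

*Proof Idea.* We express satisfiability as the existence of a suitable sequence of *rules* and represent each rule by a block of $k$ edges. Every GHD of width below $k+t$ contains a path whose covers spell out such a sequence. The reason is that violating a rule requires covering $t$ further vertices, no two of which share an edge.

Some rules skip the check of a clause. They provide an optimal GHD of $H$ without any knowledge of a satisfying assignment. For four of the classes, the update creates $t$ connections that must cross every bag of the path and that the skipping rules do not cover. For DelConstr, access to the skipping rules depends on one bag whose cover uses the deleted edges. Appendix A contains the complete proof. ∎

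**Corollary 3.5.** *Let $\Delta$ be one of the five classes.*

1. *Fix $t\ge1$ and $k\ge2t$, and assume $\mathrm P\ne\mathrm{NP}$. For batches from $\Delta$ of cost at most $t$, UpdateGHD$(k,w)$ is solvable in polynomial time if and only if $w\ge k+t$. The lower bound holds even under the promise that $\mathit{ghw}(\delta(H))=k$.*
2. *Fix $k,s\ge1$. Given $H$, a GHD of $H$ of width $k$, and one modification $\delta\in\Delta$ of size at most $s$, deciding $\mathit{ghw}(\delta(H))\le k$ is in P if $k=1$ or $s=1$. Otherwise it is NP-complete, and it remains hard when the given GHD is optimal.*

*Proof.* For (1), the upper bound is Proposition 3.3. Suppose that an algorithm achieves some $w<k+t$ under the promise. Run it for its time bound on the instance of Theorem 3.4 and verify the output. It produces a GHD of width at most $w$ exactly when $\varphi$ is satisfiable.

For (2), the case $k=1$ is a test for acyclicity, and for $s=1$ the answer is always positive by Proposition 3.3. In the other cases, membership in NP follows from (F4), and hardness follows from Theorem 3.4 with $t=1$. ∎

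### 3.3 Updates after Preprocessing

A solver might retain much more than one GHD, for example alternative decompositions or a cache of separators. We model this by a *preprocessing*: an arbitrary function, not necessarily computable, that maps $H$ and its GHD to a string of polynomial length. The string is fixed before the batch is known and is passed to the update algorithm.

**Theorem 3.6.** *Fix $t\ge1$ and $k\ge2t$.*

1. *Let $\Delta$ be AddVar, AddConstr, AddEq, or DelEq. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no preprocessing makes UpdateGHD$(k,k+t-1)$ solvable in polynomial time for batches of $t$ modifications from $\Delta$, each of cost one.*
2. *For batches of at most $t$ modifications from DelConstr, of any size, some preprocessing makes UpdateGHD$(k,k)$ solvable in polynomial time.*

Part (1) is proved in Appendix A.3. For part (2), there are at most $(|E(H)|+1)^t$ possible results, and by (F4) an optimal GHD of each can be stored. The same tabulation works for the three Add classes at bounded size. For these classes, part (1) must therefore allow large modifications.

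## 4 Making Use of the Old Decomposition

Theorem 3.4 assumes $t\le k/2$. We now show that for $t>3k/2$ modifications of size two, the naive repair is no longer optimal.

**Theorem 4.1.** *Fix $k,t,s\ge1$. UpdateGHD$(k,\lfloor5k/2\rfloor)$ is solvable in polynomial time for batches of at most $t$ modifications of size at most $s$. The five classes may be mixed within a batch.*

The algorithm guesses boundedly many covers of an unknown new GHD. These cut the hypergraph into pieces, and each piece is decomposed along the old GHD.

### 4.1 Frames and Placements

Let $G=\delta(H)$. Let $U$ consist of the vertices of $G$ that the batch created, or that belonged to an edge when it was inserted or deleted. Then $|U|\le q:=st$. No modification in the batch changes the non-empty intersections of the edges with $V(G)\setminus U$. By (F3), the old GHD therefore restricts to a GHD of $G-U$ of width at most $k$. If $U=\emptyset$ we are done, so assume otherwise.

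Denote the tree of this restricted GHD by $D$, its bags by $D_x$, and its covers by $\mu_x$. We regard each $\mu_x$ as a set of at most $k$ edges of $G$. For each $e\in E(G)$, fix a *home* $h(e)\in D$ with $e\setminus U\subseteq D_{h(e)}$. For each set $\lambda$ of at most $k$ edges, fix a *center* $\operatorname{ctr}(\lambda)\in D$ such that every component of $D-\operatorname{ctr}(\lambda)$ contains the homes of at most $\lfloor k/2\rfloor$ edges of $\lambda$. A weighted centroid of $D$ has this property.

**Definition 4.2.** A *frame* consists of a tree $M$, a set $\lambda_m$ of at most $k$ edges of $G$ for each $m\in M$, and a non-empty subtree $M_v$ for each $v\in U$, such that $v\in B(\lambda_m)$ for all $m\in M_v$.

Let $\widehat M$ be obtained by subdividing every edge of $M$ with a *midpoint*, and let $\widehat M_v$ be the corresponding subdivision of $M_v$. A *placement* is a map $p$ from $E(G)$ to the nodes of $\widehat M$ with three properties.

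- **(P1)** If $m\in M$ and the edges $e,e'$ share a vertex outside $B(\lambda_m)$, then $p(e)$ and $p(e')$ lie on the same side of every edge of $\widehat M$ incident with $m$.
- **(P2)** If $v\in e\cap U$, then $p(e)\in\widehat M_v$.
- **(P3)** If $mm'$ is an edge of $M$ and $\operatorname{ctr}(\lambda_m)=\operatorname{ctr}(\lambda_{m'})=c$, then no edge of $\mu_c$ is placed at the midpoint of $mm'$.

**Lemma 4.3.** *If $\mathit{ghw}(G)\le k$, then some frame with $O(kq^2)$ nodes has a placement.*

*Proof.* Take a GHD of $G$ of width at most $k$, with tree $T$ and covers $\lambda_u$. For each $v\in U$, choose a node whose bag contains $v$. Let $Q$ be the least subtree containing the chosen nodes, and let $Q_v$ be the subtree of $Q$ whose bags contain $v$.

Mark the nodes whose degree in $Q$ is not two. Also mark both ends of every edge of $Q$ that leaves some $Q_v$. Since $Q$ has at most $q$ leaves, at most $q$ edges leave each $Q_v$, so $O(q^2)$ nodes are marked. The marks divide $Q$ into paths with unmarked interiors, which we call *segments*. Each $Q_v$ contains a marked node. If it contains an inner node of a segment, then it contains the whole segment.

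For each edge $e$, choose a node $n(e)\in T$ whose bag contains $e$. Let $\bar n(e)$ be the node of $Q$ nearest to $n(e)$. Now refine, once, each segment whose two end covers have the same center $c$. If some inner node $m$ has $\operatorname{ctr}(\lambda_m)\ne c$, mark one such node. Otherwise, mark all inner nodes of the form $\bar n(e)$ with $e\in\mu_c$. This adds at most $k$ marks per segment.

Let $M$ be the tree on the marked nodes with one edge per resulting segment. Keep their covers, and let $M_v$ consist of the marked nodes of $Q_v$. Put $p(e)=\bar n(e)$ if this node is marked. Otherwise, let $p(e)$ be the midpoint corresponding to its segment.

The refinement ensures (P3). If $v\in e\cap U$, then $\bar n(e)\in Q_v$ by connectedness, which gives (P2). For (P1), the path from $n(e)$ to $n(e')$ avoids $m$, since all its bags contain the shared vertex. If $\bar n(e)=\bar n(e')$, then $p(e)=p(e')$. Otherwise this path contains the path from $\bar n(e)$ to $\bar n(e')$, so $p(e)$ and $p(e')$ lie in one component of $\widehat M-m$. ∎

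**Lemma 4.4.** *For a frame with boundedly many nodes, one can find a placement, or determine that none exists, in polynomial time.*

*Proof.* At most $k|M|$ edges of $G$ are mentioned in (P3). Try all positions for them that respect (P3). What remains is an instance of 2-Sat.

Root $\widehat M$. For each $e\in E(G)$ and each non-root node $x$, introduce a variable stating that $p(e)$ is $x$ or a descendant of $x$. The variable of a node implies that of its parent, unless the parent is the root, and the variables of siblings exclude each other. The assignments satisfying these clauses correspond exactly to the maps $p$.

Condition (P1) consists of equivalences between variables. Condition (P2) and the chosen positions require $p(e)$ to lie in a given subtree. Each such requirement is expressed by one unit clause per tree edge leaving that subtree. ∎

### 4.2 From a Placement to a GHD

**Lemma 4.5.** *From a frame and a placement one can compute in polynomial time a GHD of $G$ of width at most $2k+\lfloor k/2\rfloor$.*

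*Proof.* For $v\notin U$, let $\widehat M_v$ be the least subtree containing all $p(e)$ with $v\in e$. For each node $z$ of $\widehat M$, put $C_z=\{v\in V(G): z\in\widehat M_v\}$. By (P2), these sets form a tree decomposition of $G$ with $e\subseteq C_{p(e)}$.

We replace each node $z$ by a copy of $D$ whose bags are subsets of $C_z$. Each copy will satisfy connectedness, contain each edge placed at $z$ in a bag, and contain $C_z\cap C_{z'}$ in a bag for each neighbor $z'$. Joining the copies at these last bags then gives a tree decomposition of $G$.

First let $z=m\in M$, and put $A=C_m\cap B(\lambda_m)$. A vertex of $C_m\setminus A$ is not in $U$, and by (P1) all edges containing it are placed at $m$. Hence $A$ contains $C_m\cap U$ and every intersection with a neighbor. Give node $x$ of $D$ the bag $(D_x\cap C_m)\cup A$ and the cover $\mu_x\cup\lambda_m$. This meets all requirements with at most $2k$ edges per cover.

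Now let $z$ be the midpoint of $mm'$. Put $C=C_z$, $L=C\cap C_m$, and $R=C\cap C_{m'}$. The previous paragraph gives $L\subseteq B(\lambda_m)$ and $R\subseteq B(\lambda_{m'})$. By the definition of $\widehat M_v$ for $v\in U$, we also have $C\cap U\subseteq L\cap R$. For a subtree $J$ of $D$, define

$$
L_J=L\cap B(\{e\in\lambda_m:h(e)\in J\}),\qquad R_J=R\cap B(\{e\in\lambda_{m'}:h(e)\in J\}).
$$

*Case 1: the centers of $\lambda_m$ and $\lambda_{m'}$ differ.* An edge of $D$ between them splits $D$ into subtrees $J\ni\operatorname{ctr}(\lambda_m)$ and $J'\ni\operatorname{ctr}(\lambda_{m'})$. Use the bags

$$
(D_x\cap C)\cup L\cup R_J\quad(x\in J),\qquad (D_x\cap C)\cup R\cup L_{J'}\quad(x\in J').
$$

Since $J$ avoids the center of $\lambda_{m'}$, at most $\lfloor k/2\rfloor$ edges are needed for $R_J$. The same holds for $L_{J'}$, so the width bound follows.

For connectedness, the vertices of $L\cap R$ and of $L_{J'}$ occur everywhere. Any other vertex of $L$ lies outside $U$ and belongs to an edge of $\lambda_m$ with home in $J$. Its original subtree therefore meets $J$, the set of nodes to which it was added. The argument for $R$ is symmetric.

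*Case 2: both centers equal $c$.* Each vertex of $D_c\cap C$ lies in an edge of $\mu_c$. By (P3) this edge is not placed at $z$, so the vertex belongs to $L\cup R$. Give $c$ the bag $L\cup R$, which needs at most $2k$ edges. For a node $x$ in a component $J$ of $D-c$, use the bag $(D_x\cap C)\cup L\cup R_J$, which needs at most $2k+\lfloor k/2\rfloor$ edges.

The vertices of $L$ occur everywhere. A vertex of $R\setminus L$ is added to $c$ and to some entire components of $D-c$. This set of nodes is connected and includes the home of an edge containing the vertex. It therefore meets the original subtree of that vertex.

In both cases, some bag contains $L$ and some bag contains $R$. All bags contain $C\cap U$, so each edge placed at $z$ is contained in the bag of its home. ∎

*Proof of Theorem 4.1.* There are polynomially many frames within the size bound of Lemma 4.3. Apply Lemma 4.4 to each. If a placement is found, return the GHD of Lemma 4.5. Otherwise $\mathit{ghw}(G)>k$ by Lemma 4.3. ∎

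## 5 Conclusion and Future Work

Fix $k\ge2$ and $t\ge1$, and consider batches of at most $t$ modifications of size two from any one of the five classes. Assuming P ≠ NP, the least $w$ for which UpdateGHD$(k,w)$ is solvable in polynomial time satisfies

$$
k+\min\{t,\lfloor k/2\rfloor\}\;\le\;w\;\le\;k+\min\{t,\lfloor3k/2\rfloor\}.
$$

The bounds coincide for $t\le k/2$, which includes a single modification at every width $k\ge2$. We have not determined the exact value for $t>k/2$. The algorithm of Section 4 enumerates $|E(G)|^{O(k^2q^2)}$ choices of covers and is not practical as it stands. It would be useful to obtain a comparable guarantee with an exponent independent of the number of modifications.

## A Proof of Theorems 3.4 and 3.6

Throughout, $t\ge1$ and $k\ge2t$ are fixed, and $b=k+t-1$. Note that $k\le b<2k$. Formulas have at least one clause, and each clause has one to three literals.

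### A.1 Reducing 3-Sat to Finding a Schedule

Let $I$ be a non-empty finite set of *items*. A *rule* $\rho$ is a pair of disjoint subsets of $I$, its *past* $P(\rho)$ and its *future* $F(\rho)$. A *rule system* is a set of rules that includes $\mathsf{in}=(\emptyset,I)$ and $\mathsf{out}=(I,\emptyset)$. A *schedule* is a sequence $\rho_0=\mathsf{in},\rho_1,\dots,\rho_r=\mathsf{out}$ of its rules such that

$$
P(\rho_j)\cap F(\rho_h)=\emptyset\qquad\text{whenever } h\ge j-1. \tag{1}
$$

Let $\Phi=C_1\wedge\dots\wedge C_m$ be a formula over $x_1,\dots,x_n$. Suppose each clause $C_j$ has a *guard* $g_j$ from a set $\Gamma$. For $Z\subseteq\Gamma$, let $\Phi_Z$ be the conjunction of the clauses whose guard lies in $Z$.

Put $N=m+n$. The items are the $2n$ literals, the guards, and the *clocks* $c_0,\dots,c_N$. For $-1\le s\le N+1$ and disjoint sets $P,F$ of non-clock items, write

$$
\langle s;P,F\rangle=\bigl(P\cup\{c_i:i<s\},\;F\cup\{c_i:i>s\}\bigr).
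$$

We call $s$ the *stage* of this rule. The rules $\mathsf{in}$ and $\mathsf{out}$ have stages $-1$ and $N+1$. The *open system* of $\Phi$ consists of these two rules together with:

- the rules $\langle-1;\emptyset,\emptyset\rangle$ and $\langle N+1;\emptyset,\emptyset\rangle$;
- the *gate* $\langle0;\emptyset,\emptyset\rangle$;
- for each $j\in[m]$, the rules $\langle j;\{\ell\},\emptyset\rangle$ for the literals $\ell$ of $C_j$, and the *skip rule* $\langle j;\emptyset,\{g_j\}\rangle$;
- for each $i\in[n]$, the rules $\langle m+i;\emptyset,\{x_i\}\rangle$ and $\langle m+i;\emptyset,\{\neg x_i\}\rangle$.

The *closed system* is the same except that its gate is $\langle0;\Gamma,\emptyset\rangle$. A *$Z$-skip* is a skip rule whose guard lies in $Z$.

Suppose we choose a rule $\sigma_s=\langle s;P_s,F_s\rangle$ for each stage $0\le s\le N$, with $\bigcup_sP_s$ disjoint from $\bigcup_sF_s$. Then

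$$
\mathsf{in},\ \langle-1;\emptyset,\emptyset\rangle,\ \sigma_0,\dots,\sigma_N,\ \langle N+1;\emptyset,\emptyset\rangle,\ \mathsf{out}
$$

is a schedule, which we call *standard*. Indeed, the first two rules have empty past and the last two have empty future, which settles all cases of (1) involving $\mathsf{in}$ or $\mathsf{out}$. Among the other rules, (1) holds for clocks because the stages are consecutive. It holds for the remaining items by disjointness.

The *lazy schedule* is the standard schedule of the open system that uses every skip rule and every rule $\langle m+i;\emptyset,\{x_i\}\rangle$. All its sets $P_s$ are empty, so it exists for every $\Phi$.

**Lemma A.1.**

1. *If $\Phi_Z$ is satisfiable, then the open system has a standard schedule without $Z$-skips. If it has any schedule without $Z$-skips, then $\Phi_Z$ is satisfiable.*
2. *The closed system has a schedule if and only if $\Phi$ is satisfiable.*

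*Proof.* Take an assignment satisfying $\Phi_Z$. For each clause with guard in $Z$, choose the rule of a true literal, and skip the other clauses. At stage $m+i$, choose the rule whose future contains the false literal of $x_i$. The sets $P_s$ contain only true literals. The sets $F_s$ contain only false literals and guards outside $Z$. We obtain a standard schedule. If $Z=\Gamma$, no set $F_s$ contains a guard, so the closed gate may be used instead.

Conversely, take any schedule. The stage rises by at most one per step, since otherwise some clock lies in $F(\rho_{j-1})\cap P(\rho_j)$. Thus all stages $0,\dots,N$ occur, and their first occurrences $\sigma_0,\dots,\sigma_N$ appear in this order.

Let $\Lambda$ be the set of literals in the pasts of $\sigma_1,\dots,\sigma_m$. For each $i$, the future of $\sigma_{m+i}$ contains $x_i$ or $\neg x_i$, and by (1) this literal is not in $\Lambda$. Hence some assignment makes all of $\Lambda$ true. It satisfies every $C_j$ for which $\sigma_j$ is not a skip rule, which proves the first claim. In the closed system, the past of $\sigma_0$ contains all guards. Then no $\sigma_j$ is a skip rule, which proves the second claim. ∎

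### A.2 Turning Schedules into Decompositions

Given a rule system $\mathcal R$ and an integer $0\le d\le t$, we construct a hypergraph $G=G(\mathcal R,d)$. A positive value of $d$ will be needed only for DelConstr.

**Blocks.** Each rule $\rho$ has a *block* $E_\rho=\{e_{\rho,1},\dots,e_{\rho,k}\}$ of edges. There is one further block $E_*=\{e_{*,1},\dots,e_{*,k-d}\}$, where $k-d\ge t$. We define these *block edges* by specifying exactly which of them contain each vertex.

**Light vertices.** Each item $a$ has *left vertices* $Y_a=\{y_{a,1},\dots,y_{a,t}\}$ and *right vertices* $Y'_a=\{y'_{a,1},\dots,y'_{a,t}\}$. The second index is the *layer* of the vertex. There is also a set $W=\{w_1,\dots,w_d\}$.

- The vertex $y_{a,i}$ lies in $e_{*,i}$ and in each $e_{\rho,i}$ with $a\notin P(\rho)$.
- The vertex $y'_{a,i}$ lies in each $e_{\rho,t+i}$ with $a\notin F(\rho)$.
- The vertex $w_i$ lies in $e_{\rho,i}$ for every $\rho\in\mathcal R$.

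Write $Y$ for the set of all left vertices and $Y'$ for the set of all right vertices. The edges of $E_*$ avoid $Y'\cup W$.

**Heavy vertices.** A *bundle* for a set $A$ of block edges consists of $2b+1$ new vertices that lie in exactly the block edges of $A$.

- For each set $\lambda$ of at most $b$ block edges that includes no complete block, create a bundle for the set of all block edges outside $\lambda$. Let $S$ be the union of these bundles.
- For each $e\in E_{\mathsf{in}}$, create a bundle for $\{e\}$. Let $X$ be their union.
- For each $e\in E_{\mathsf{out}}$, create a bundle for $\{e\}$. Let $X'$ be their union.

Put $K=S\cup X$ and $K'=S\cup X'$. Every complete block covers $S$.

**Links.** The remaining edges of $G$ have size two and are called *links*. They are:

- all pairs within $K$, and all pairs within $K'$;
- all pairs between $K$ and $Y\cup W$, and all pairs between $K'$ and $Y'\cup W$;
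- for each item $a$, all pairs between $Y_a$ and $Y'_a$, called the *links of $a$*.

Since $b$ is constant, $G$ can be constructed in polynomial time. The block edges are pairwise distinct sets: of any two, at least one is not a complete block by itself, so a bundle in $S$ distinguishes them. They also differ from the links, because they contain the bundle for $\lambda=\emptyset$.

**Lemma A.2.** *From a schedule of $\mathcal R$ one can compute in polynomial time a GHD of $G$ of width $k$.*

*Proof.* Let the schedule be $\rho_0,\dots,\rho_r$. Take a path $u_0,\dots,u_r$, and give $u_j$ the cover $E_{\rho_j}$ and the bag

$$
S\cup W\cup\bigcup\{Y_a: a\notin P(\rho_h)\text{ for all }h\le j\}\cup\bigcup\{Y'_a:a\notin F(\rho_h)\text{ for all }h\ge j\}. \tag{2}
$$

Add $X$ to the first bag and $X'$ to the last. Each bag is covered by its block. Left vertices occupy initial segments of the path and right vertices occupy final segments, so connectedness holds.

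The first bag is $K\cup W\cup Y$ and the last is $K'\cup W\cup Y'$. No block edge contains both a left and a right vertex. Moreover, the edges of $E_{\mathsf{in}}$ avoid $Y'$, and those of $E_{\mathsf{out}}$ avoid $Y$. Hence every edge other than the links of the items lies in one of the two end bags.

For an item $a$, let $j\ge1$ be the first index with $a\in P(\rho_j)$. By (1), the bag of $u_{j-1}$ contains $Y_a\cup Y'_a$, and thus all links of $a$. ∎

The converse must hold after additional edges have been inserted. We first record what the heavy vertices enforce.

**Lemma A.3.** *Let $G'$ arise from $G$ by adding edges without heavy vertices, and let $\lambda$ be a set of at most $b$ edges of $G'$. If $\lambda$ covers $S$, then it includes a complete block. If it covers $X$ or $X'$, then it includes $E_{\mathsf{in}}$ or $E_{\mathsf{out}}$, respectively. In particular, $\mathit{ghw}(G')\ge k$.*

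*Proof.* The non-block edges of $\lambda$ cover at most $2b$ heavy vertices. Thus $\lambda$ covers a bundle only if one of its block edges contains that bundle. This proves the claims about $X$ and $X'$. If the block edges of $\lambda$ include no complete block, then $S$ contains a bundle that all of them avoid.

Finally, $K$ is a clique, so by (F1) every GHD has a bag containing $X$. Its cover either includes $E_{\mathsf{in}}$ or has more than $b$ edges. ∎

An *extension* of $G$ is obtained by adding edges, each of which meets $V(G)$ only in left or right vertices of a single layer. The added edges may contain new vertices. Inspection of the edge types gives the following property of every extension:

$$
\text{for each item $a$, every edge contains at most one vertex of $Y_a$ and at most one of $Y'_a\cup W$.} \tag{3}
$$

**Lemma A.4.** *Suppose that an extension of $G$ has a GHD of width at most $b$. Then there are a path $u_0,\dots,u_r$ in this GHD and a schedule $\rho_0,\dots,\rho_r$ of $\mathcal R$ such that:*

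1. *every connected vertex set that meets both $Y$ and $Y'$ meets every bag of the path;*
2. *$E_{\rho_j}\subseteq\lambda_{u_j}$ whenever $\rho_j\ne\mathsf{in}$.*

*Proof.* The nodes whose bags contain $K$ form a subtree $T_K$, which is non-empty by (F1). Define $T_{K'}$ likewise. These subtrees are disjoint by Lemma A.3, because $2k>b$. Let $u_0,\dots,u_r$ be the shortest path from $T_K$ to $T_{K'}$, and write $B_j$ and $\lambda_j$ for the bag and cover of $u_j$.

For $y\in Y\cup W$, the set $K\cup\{y\}$ is a clique, so $y$ occurs in $T_K$. Similarly, every vertex of $Y'\cup W$ occurs in $T_{K'}$. Fact (F2) now gives the first claim. Connectedness also shows that every $B_j$ contains $S\cup W$, and that a right vertex in $B_j$ belongs to all later bags of the path.

Consider a link $\{y,y'\}$ with $y\in Y_a$ and $y'\in Y'_a$. The subtrees of $y$ and $y'$ intersect, and their union meets both $T_K$ and $T_{K'}$. Each tree edge $u_{j-1}u_j$ therefore belongs to one of the two subtrees. In particular, $y\notin B_j$ implies $y'\in B_{j-1}$. Since all pairs between $Y_a$ and $Y'_a$ are links, we obtain

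$$
Y_a\not\subseteq B_j\ \Longrightarrow\ Y'_a\subseteq B_h\text{ for all }h\ge j-1\qquad(j\ge1). \tag{4}
$$

By Lemma A.3, each $\lambda_j$ includes a complete block. If it includes the block of a rule, that rule is unique because $2k>b$, and we call it $\rho_j$. Otherwise $\lambda_j$ includes $E_*$, and we set $\rho_j=\mathsf{in}$. The second claim holds by this definition. Lemma A.3 also gives $\rho_0=\mathsf{in}$ and $\rho_r=\mathsf{out}$. We next show that

$$
a\in P(\rho_j)\Longrightarrow Y_a\not\subseteq B_j,\qquad a\in F(\rho_j)\Longrightarrow Y'_a\not\subseteq B_j. \tag{5}
$$

Suppose first that $E_{\rho_j}\subseteq\lambda_j$. This block avoids the set of $t$ vertices in question. At most $t-1$ edges remain, and by (3) they cannot cover that set.

Otherwise $E_*\subseteq\lambda_j$ and $\rho_j=\mathsf{in}$, so the first implication is vacuous. The block $E_*$ avoids the $t+d$ vertices of $Y'_a\cup W$. At most $b-(k-d)=t+d-1$ edges remain, and by (3) they cannot cover this set. Since $W\subseteq B_j$, the second implication follows.

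Finally, let $a\in P(\rho_j)$, so that $j\ge1$. By (5) and (4), we have $Y'_a\subseteq B_h$ for all $h\ge j-1$. By (5) again, $a\notin F(\rho_h)$ for these $h$. This is condition (1). ∎

### A.3 The Classes AddConstr, AddEq, AddVar, and DelEq

Let $G=G(\mathcal R,0)$, where $\mathcal R$ is the open system of $\Phi$.

**The old hypergraph.** For each $y\in Y\cup Y'$, add a *pendant edge* $\pi(y)=\{y,\bar y\}$ with a new vertex $\bar y$. The result is $H$ for the three Add classes. For DelEq, we also insert one new vertex $\omega$ into all block edges and all pendant edges.

Apply Lemma A.2 to the lazy schedule. For each pendant edge $\pi(y)$, attach a leaf to a path node containing $y$, with this edge as its bag and its only cover edge. For DelEq, add $\omega$ to every bag. This gives a GHD of $H$ of width $k$. It is optimal by Lemma A.3 and (F3).

**The batch.** Let $\emptyset\ne Z\subseteq\Gamma$. For $i\in[t]$, put

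$$
Q_i=\{y_{c_0,i}\}\cup\{y'_{z,i}:z\in Z\}.
$$

The batch $\delta_Z$ consists of $t$ modifications. The $i$-th one is defined as follows.

- **AddConstr.** Insert the edge $Q_i$.
- **AddEq.** Merge the vertices $\bar y$ with $y\in Q_i$ into a vertex $v_i$.
- **AddVar.** Insert a new vertex $v_i$ into the edges $\pi(y)$ with $y\in Q_i$.
- **DelEq.** Split $\omega$ into two vertices. One, called $v_i$, goes to the edges $\pi(y)$ with $y\in Q_i$. The other takes all remaining occurrences and is again called $\omega$.

Each modification has cost one. Its size is $|Z|+1$ for the Add classes and two for DelEq. The $t$ splits can also be carried out as one split of size $t+1$.

**Lemma A.5.** *In all four cases, $\mathit{ghw}(\delta_Z(H))$ equals $k$ if $\Phi_Z$ is satisfiable, and equals $k+t$ otherwise.*

*Proof.* Removing $\omega$ from the result for DelEq gives the result for AddVar. Removing from the latter all $\bar y$ with $y\in\bigcup_iQ_i$ gives the result for AddEq. By (F3), lower bounds need only be proved for AddEq and AddConstr. In these two cases $\delta_Z(H)$ is an extension of $G$. By Lemma A.3 and Proposition 3.3, the width lies between $k$ and $k+t$ in all four cases.

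Suppose that $\Phi_Z$ is satisfiable. Take a standard schedule without $Z$-skips from Lemma A.1, and construct the path of Lemma A.2. No rule after the first has a guard of $Z$ in its future. By (2), the bag of $u_1$ therefore contains every $Q_i$. For AddConstr, it only remains to attach leaves for the pendant edges as before.

In the other three cases, attach to $u_1$, for each $i$, a node with bag $Q_i\cup\{v_i\}$. This bag is covered by two edges, namely $e_{\mathsf{out},t+i}$ and the modified edge $\pi(y_{c_0,i})$. Attach to this node the leaves for the modified edges $\pi(y)$ with $y\in Q_i$. Attach the other pendant leaves to the path. For DelEq, put $\omega$ into all path bags and into these other leaves. Since $k\ge2$, we obtain a GHD of width $k$.

Conversely, suppose that the result for AddEq or AddConstr has a GHD of width at most $b$. Take the path and the schedule from Lemma A.4, and assume that some $\rho_j$ is a skip rule with guard $z\in Z$. For $i\in[t]$, consider the set

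$$
\{y_{c_0,i},\,v_i,\,y'_{z,i}\},
$$

where $v_i$ is omitted for AddConstr. Each of these $t$ sets is connected and meets both $Y$ and $Y'$. Hence each meets the bag of $u_j$.

The block $E_{\rho_j}\subseteq\lambda_{u_j}$ avoids all these sets, because $c_0\in P(\rho_j)$ and $z\in F(\rho_j)$. Moreover, no edge meets two of them. Indeed, $v_i$ is adjacent only to vertices of $Q_i$, and the only edges joining different layers are links of a single item, whereas $c_0\ne z$. It follows that $|\lambda_{u_j}|\ge k+t>b$, a contradiction. Thus the schedule has no $Z$-skip, and $\Phi_Z$ is satisfiable by Lemma A.1. ∎

*Proof of Theorem 3.4 for these four classes.* Take $\Phi=\varphi$, give all clauses the same guard $z$, and let $Z=\{z\}$. All $t$ modifications then have size two, and Lemma A.5 applies. ∎

*Proof of Theorem 3.6(1).* Let $\Phi$ consist of all $O(n^3)$ clauses over $x_1,\dots,x_n$, each with its own guard. The hypergraph $H$ and its GHD then depend only on $n$, and so does the preprocessed string.

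Every formula $\varphi$ over these variables is equivalent to $\Phi_Z$, where $Z$ is the set of guards of its clauses. By Lemma A.5, an algorithm for UpdateGHD$(k,k+t-1)$ returns a GHD for the batch $\delta_Z$ exactly when $\varphi$ is satisfiable. Use the preprocessed strings for all $n$ up to the input length as advice. A polynomial-time update algorithm would then place 3-Sat in P/poly. ∎

### A.4 The Remaining Class: DelConstr

Take $\Phi=\varphi$ with a single guard, and let $\mathcal R$ be its *closed* system. Let $d\in\{1,t\}$ and $G=G(\mathcal R,d)$.

Partition $W\cup Y'_{c_0}$ into sets $f_1,\dots,f_d$, each containing exactly one vertex of $W$ and at least one of $Y'_{c_0}$. For $d=t$ these are $t$ sets of size two. For $d=1$ there is one set of size $t+1$. By (3), none of them is an edge of $G$. Let $H$ be $G$ with these edges added, and let $\delta$ delete them. Then $\delta(H)=G$, and $\delta$ has cost $t$.

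We first construct a GHD of $H$ of width $k$. Form the path of bags in Lemma A.2 for the lazy schedule, using the vertex sets of the present hypergraph $G$. All rules of this schedule except its gate belong to $\mathcal R$. Replace the nodes $u_1$ and $u_2$, which correspond to $\langle-1;\emptyset,\emptyset\rangle$ and the gate, by a single node $u_*$ with

$$
B_{u_*}=S\cup W\cup Y\cup Y'_{c_0},\qquad \lambda_{u_*}=E_*\cup\{f_1,\dots,f_d\}.
$$

This cover has $k$ edges. The block $E_*$ covers $S\cup Y$, and the edges $f_i$ cover the rest. Every other node keeps the block of its rule as its cover.

Left vertices still occupy initial segments of the path. Right vertices still occupy final segments, since $Y'_{c_0}$ belongs to every bag after $u_*$. The end bags are unchanged. In the lazy schedule, $c_0$ is the only item that occurs in the past of a rule of index at most three. Hence the links of every other item lie in a retained bag, by the last paragraph of the proof of Lemma A.2. The links of $c_0$ and the edges $f_i$ lie in $B_{u_*}$. We have obtained a GHD of $H$ of width $k$, and it is optimal by Lemma A.3.

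If $\varphi$ is satisfiable, then Lemmas A.1, A.2, and A.3 give $\mathit{ghw}(G)=k$. Otherwise $\mathcal R$ has no schedule by Lemma A.1. Lemma A.4 then gives $\mathit{ghw}(G)\ge k+t$, and equality follows from Proposition 3.3. This completes the proof of Theorem 3.4. ∎
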